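\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\aL}{\mathsf{L}}
\newcommand{\aR}{\mathsf{R}}
\newcommand{\live}{\mathrm{live}}
\newcommand{\dead}{\mathrm{dead}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Note on Coverage and the Limits of All Losses\\ for Latent Models in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

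\begin{document}
\maketitle

\begin{abstract}
The ``MuZero loss'' is known to need exponentially many trajectories even when the data cover the target policy. We show that with stochastic latent dynamics this is true of \emph{every} loss, and we determine the optimal sample complexity. Suppose one of two given latent models is an exact bisimulation and the logging policy is known. With horizon $H$, two uniformly logged actions and constant coverage, policy evaluation takes $\Theta(2^{H/2})$ trajectories, the square root of what the MuZero loss can require. The general bound is tight up to absolute constants in the horizon, accuracy, confidence and three coverage parameters. We also identify the best general exponent of the log-size of the model class, which is $1/2$, and the amount of latent noise at which the problem turns from polynomial to exponential.
\end{abstract}

\section{Background}
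A latent model encodes observations and predicts in the encoded space. Such a model is attractive because it need not reproduce the observations, but for the same reason it cannot be fitted by maximizing their likelihood. \citet{jiang2024note} examined two common substitutes. The bisimulation loss has a double-sampling bias under stochastic dynamics. The multi-step reward prediction loss, modeled on MuZero \citep{schrittwieser2020}, is also inconsistent there. Moreover, by Proposition~3 of \citet{jiang2024note}, it needs exponentially many trajectories in a deterministic environment whose data cover the target policy.

These results concern particular losses, and they leave two ways out. One is to design a better loss; \citet{voelcker2025}, for instance, remove a bias from value-aware losses. The other, raised by \citet{jiang2024note}, is to require coverage under the learned model as well, which his example violates. We prove that neither gives a polynomial guarantee, even in combination.

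\begin{itemize}
\item \textbf{The optimal rate over all losses} (Theorem~\ref{thm:main}). Let $B$, $C$ and $W$ bound the target-to-data probability ratios of actions, states and whole trajectories. For a fixed number of candidates, one of which is exact, evaluation to accuracy $\eps$ takes about
\[
\min\big\{W,\ \sqrt{CB^H}\big\}\big/\eps^2
\]
trajectories. Exponential hardness persists with two latent states per step, uniform logging, and every latent state of both candidates visited with probability at least $1/4$ (Corollary~\ref{cor:simple}).
\item \textbf{Large classes} (Theorem~\ref{thm:class}). With $N$ candidates the cost grows at most like $\sqrt{\log N}$, and no smaller power of $\log N$ is valid for all constant $C$.
\item \textbf{Nearly deterministic models} (Theorem~\ref{thm:noise}). A one-step loss has polynomial sample complexity when the total latent noise is at most $\eps/(8C)$. At noise $8\eps/C$, every loss can need exponentially many trajectories.
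\end{itemize}

The closest lower bound for arbitrary algorithms is due to \citet{jia2024}, following \citet{foster2022}. It rules out polynomial evaluation from trajectories when the learner has a class containing $Q^\pi$ and the coverage constant is polynomial in the horizon. Our learner has much more: a class containing an exact model of the latent dynamics under every action. Our coverage constant can be absolute, and our bounds match. Since our upper bound uses only value functions, it also settles the rate under $Q^\pi$-realizability with a fixed class size and known logging probabilities. For bisimulations, \citet{modi2020} showed that online selection among exponentially many abstractions is hard. That argument makes no coverage assumption and does not apply to two candidates.

Two remarks on scope:
\begin{enumerate}
\item At the level of observations we assume coverage of the target policy, as in the statement of Jiang's Proposition~3. We do not study the stronger assumption that all policies are covered at that level.
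\item Our lower bounds for arbitrary losses use stochastic environments, which is unavoidable by Theorem~\ref{thm:noise}. For the MuZero loss itself we give a deterministic example (Proposition~\ref{prop:muzero}).
\end{enumerate}

\section{Setup and Notation}
\paragraph{Environment} The environment $M^\star$ is a finite layered MDP with transition kernel $P^\star$ and a fixed initial state. A trajectory is $s_1,a_1,r_1,\ldots,s_H,a_H,r_H,s_{H+1}$. Rewards $r_h=R^\star(s_h,a_h,s_{h+1})$ are nonnegative and sum to at most $1$ along every path. We write $r_{i:j}=\sum_{h=i}^j r_h$. A Markov target policy $\pi$ has value function $V^\pi$ and expected return $J^\star=V^\pi(s_1)$.

\paragraph{Latent models} A candidate $M=(\phi,P,R)$ consists of an encoder $\phi$ and a layered latent MDP with the same reward normalization. Following \citet{jiang2024note}, the reward is known and every candidate expresses it: $R^\star(s,a,s')=R(\phi(s),a,\phi(s'))$. Likewise, $\pi(\cdot|s)$ depends only on $\phi(s)$ for every candidate. Let $V_M(s)\in[0,1]$ be the value of $\pi$ in the latent MDP started at $\phi(s)$, and let $J_M=V_M(s_1)$. We call $M$ \emph{exact} if it is a bisimulation, that is,
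\[
\sum_{s':\,\phi(s')=x'}P^\star(s'|s,a)=P(x'|\phi(s),a)\qquad\text{for all }s,a,x'.
\]
Backward induction shows that an exact model has $V_M=V^\pi$.

\paragraph{Data and coverage} The data are i.i.d.\ trajectories of a Markov logging policy $\pi_\Dcal$. Let $d_h^\pi$ and $d_h^\Dcal$ be the laws of $s_h$ under $\pi$ and $\pi_\Dcal$. Put $\rho_h=\pi(a_h|s_h)/\pi_\Dcal(a_h|s_h)$ and $\rho_{i:j}=\prod_{h=i}^j\rho_h$. Action, state and trajectory coverage mean, respectively,
\begin{equation}\label{eq:cov}
\pi(a|s)\le B\,\pi_\Dcal(a|s),\qquad d_h^\pi(s)\le C\,d_h^\Dcal(s),\qquad \rho_{1:H}\le W\ \text{ almost surely}.
\end{equation}
The first two conditions give state-action coverage with constant $BC$. The third is automatic when $W=B^H$.

\paragraph{Sample complexity} An \emph{instance} consists of $M^\star$, $\pi$, $\pi_\Dcal$ and a class $\Mcal$ of at most $N$ candidates that contains an exact one. An \emph{estimator} is any randomized function of the data, the state and action spaces, $R^\star$, $\pi$, $\pi_\Dcal$ and $\Mcal$. Minimizing any loss and reporting $J_M$ is a special case. An estimator is \emph{$(\eps,\delta)$-accurate} on a family of instances if, on each of them, its output is within $\eps$ of $J^\star$ with probability at least $1-\delta$. We write $n^\star$ for the fewest trajectories with which some estimator is $(\eps,\delta)$-accurate on all instances satisfying \eqref{eq:cov}.

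\paragraph{Standard inequalities} We use Bernstein's inequality in the following form. If $X$ has variance at most $v$ and $|X-\EE X|\le b$, then each one-sided deviation of the mean of $n$ copies exceeds $\sqrt{2v\iota/n}+2b\iota/(3n)$ with probability at most $e^{-\iota}$. We also use $\KL\le\chi^2$, Pinsker's inequality $\TV\le\sqrt{\KL/2}$, and the Bretagnolle--Huber inequality $1-\TV\ge\frac12e^{-\KL}$ \citep[Chapter~2]{tsybakov2009}.

\section{Does Coverage under the Model Help?}
The MuZero loss starts the candidate at each logged state, replays the remaining logged actions, and sums the squared errors of the predicted rewards. In Jiang's example, the wrong model moves through an exponentially large tree of states that never occur in the data. Those states turn out to be unnecessary. The example below uses keep-or-reset dynamics, which also appear in the POMDP lower bound of \citet{jajoo2026}.

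\begin{proposition}\label{prop:muzero}
There are deterministic MDPs $M^\star$ and $M$ with two actions, at most two states per layer and the same reward function, and a target policy, such that under uniform logging:
\begin{enumerate}
\item every state has data probability at least $1/4$, so every policy is covered in both MDPs;
\item $J^\star=0$ and $J_M=1$, yet on $n$ trajectories both have zero MuZero loss with probability at least $1-n2^{-H}$.
\end{enumerate}
\end{proposition}
\begin{proof}
States are bits, $s_1=0$, and the only reward is $r_H=s_{H+1}$. In $M^\star$, action $\aR$ keeps the bit and action $\aL$ at step $h$ sets it to $h\bmod2$. The model $M$ differs only in that $\aR$ at step $1$ leads to $1$. The target always takes $\aR$, which gives the stated values.

Both bits have data probability $1/2$ in layer $2$. For $h\ge2$, the events $a_h=\aL$ and $(a_{h-1},a_h)=(\aL,\aR)$ lead to different bits in layer $h+1$, which proves the first claim. Roll-outs of $M$ that start after step $1$ are correct. A roll-out from step $1$ is correct after its first $\aL$. So only the all-$\aR$ trajectory incurs a loss.
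\end{proof}

Comparing predicted and observed next states would expose this $M$ at once. The rest of the note asks whether some loss can always expose the wrong model.

\section{Stochastic Latent Models and Arbitrary Losses}
Define
\[
\Lambda=\min_{1\le m\le H-1}\max\{B^m,\ CB^{H-m}\},\qquad \Gamma=\min\{W,\Lambda\}.
\]
For $1\le C\le B^{H-2}$ we have
\begin{equation}\label{eq:sqrt}
\sqrt{CB^H}\le\Lambda\le\sqrt{CB^{H+1}}.
\end{equation}
The left inequality holds because the two terms have product $CB^H$. For the right one, take $m=\lfloor\log_B\sqrt{CB^{H+1}}\rfloor$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,c'>0$ such that, for all $B\ge2$, $4\le C\le B^{H-2}$, $W\ge2$, $N\ge2$, $0<\eps\le1/50$ and $0<\delta\le1/8$,
\[
c\,\frac{\Gamma\ln(1/\delta)}{\eps^2}\ \le\ n^\star\ \le\ c'\,\frac{\Gamma\ln(N/\delta)}{\eps^2}.
\]
\end{theorem}

When $W\le\Lambda$, no use of the candidates beats plain importance sampling by more than a constant in the worst case. In this range, Jiang's observation that trajectory coverage governs the MuZero loss therefore extends to all losses. For larger $W$ the candidates help, but the cost remains exponential.

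\begin{corollary}\label{cor:simple}
For every $H\ge4$ there is a family of instances with two actions, uniform logging and two candidates, such that:
\begin{enumerate}
\item state coverage holds with $C=4$;
\item each candidate has at most two latent states per layer, each with data probability at least $1/4$, so every latent policy is covered in both candidates;
\item no estimator using at most $2^{H/2}$ trajectories is $(1/50,1/4)$-accurate.
\end{enumerate}
\end{corollary}

We prove the upper bound first, since it suggests what a hard instance must look like.

\subsection{A split loss}
Importance sampling \citep{precup2000} waits for one trajectory that follows $\pi$ throughout. A realizable class lets us instead join a prefix from one trajectory to a suffix from another. Fix $m$, and split the data into two halves with empirical means $\hat\EE_1$ and $\hat\EE_2$. Compute
\begin{align}
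\tilde M&\in\argmin_{M\in\Mcal}\ \hat\EE_1\big[\rho_{m+1:H}\,(V_M(s_{m+1})-r_{m+1:H})^2\big],\label{eq:loss}\\
\hat J&=\hat\EE_2\big[\rho_{1:m}\,(r_{1:m}+V_{\tilde M}(s_{m+1}))\big].\label{eq:est}
\end{align}
If a model is wanted as output, return the candidate whose $J_M$ is closest to $\hat J$. This at most doubles the error. The ingredients are familiar: \eqref{eq:est} is a partial importance-weighted return in the style of \citet{thomas2016}, and \citet{li2026} uses importance sampling within blocks for policy learning with resets. Our contribution is to show that this combination is optimal.

\begin{proposition}\label{prop:upper}
Let $\eps\le1$ and $1\le m\le H-1$. The estimator $\hat J$ is $(\eps,\delta)$-accurate if each half has size
\[
n\ge100\,\eps^{-2}\max\big\{B^m\ln(4/\delta),\ CB^{H-m}\ln(2N/\delta)\big\}.
\]
For $m=H$, where $V_{\tilde M}(s_{H+1})=0$, it suffices that $n\ge100\,\eps^{-2}W\ln(4/\delta)$.
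\end{proposition}
\begin{proof}
Put $w=B^{H-m}$, $\iota=\ln(2N/\delta)$ and $e_M=\EE_{d^\Dcal_{m+1}}(V_M-V^\pi)^2$. On one trajectory, the loss of $M$ minus that of an exact model is
\[
X_M=\rho_{m+1:H}\,(V_M-V^\pi)\,(V_M+V^\pi-2r_{m+1:H}),
\]
with value functions evaluated at $s_{m+1}$. Given $s_{m+1}$, the weight has mean $1$ and $\rho_{m+1:H}\,r_{m+1:H}$ has mean $V^\pi(s_{m+1})$. Hence $\EE X_M=e_M$, $|X_M|\le2w$ and $\EE X_M^2\le4we_M$. By Bernstein's inequality, with probability at least $1-\delta/2$ every $M$ satisfies
\[
e_M\le\hat\EE_1X_M+\sqrt{\frac{8we_M\iota}{n}}+\frac{8w\iota}{3n}\le\hat\EE_1X_M+\frac{e_M}2+\frac{7w\iota}{n}.
\]
Since $\hat\EE_1X_{\tilde M}\le0$, we get $e_{\tilde M}\le14w\iota/n$.

Condition on the first half. The bias of $\hat J$ is $\EE_{d^\pi_{m+1}}(V_{\tilde M}-V^\pi)$. By Jensen's inequality and state coverage, its magnitude is at most $\sqrt{Ce_{\tilde M}}\le\eps/2$. The terms averaged in \eqref{eq:est} lie in $[0,2B^m]$ and have second moment at most $4B^m$. With $\iota'=\ln(4/\delta)$, their average is therefore within
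\[
\sqrt{8B^m\iota'/n}+4B^m\iota'/(3n)\le\eps/2
\]
of its mean, with probability at least $1-\delta/2$. For $m=H$ there is no bias, and this last step applies with $W$ in place of $B^m$.
\end{proof}

Choosing the best $m$ proves the upper bound of Theorem~\ref{thm:main}.

\subsection{Hiding part of the state}
It is convenient to describe hard instances as if part of the state were unobserved. In a \emph{masked MDP}, states in layers $2,\ldots,H$ are pairs $(y,z)$, where $y$ is visible and $z$ lies in a finite set $Z$. Rewards, policies and encoders depend only on $y$. The initial state is fixed and terminal states are visible. Where we do not mention $z$, it is set to a fixed value and ignored by the dynamics. Exactness and coverage always refer to the \emph{full} state.

Random relabeling turns a masked MDP into an ordinary one. This device is standard \citep{foster2022,jia2024}, and we prove the version we need.

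\begin{lemma}\label{lem:mask}
Let $\Ecal_+$ and $\Ecal_-$ be finite sets of masked instances that differ only in their transition kernels. Suppose $J^\star$ in every member of $\Ecal_+$ exceeds $J^\star$ in every member of $\Ecal_-$ by more than $2\eps$. Let $\PP_\pm$ be the law of the visible parts of $n$ trajectories, all drawn from one uniformly chosen member of $\Ecal_\pm$. If $\TV(\PP_+,\PP_-)<1-2\delta$, then there is a family of ordinary instances, with the same latent models and coverage constants, on which no estimator using $n$ trajectories is $(\eps,\delta)$-accurate.
\end{lemma}
\begin{proof}
Take a set of $S|Z|$ labels and a map $\tau$ from labels to $Z$ whose fibers all have size $S$. Replace the masked states by fully observed states $(y,\lambda)$, where $\lambda$ is a label. From $(y,\lambda)$, draw $(y',z')$ as the masked MDP would from $(y,\tau(\lambda))$, and then draw the next label uniformly from $\tau^{-1}(z')$. Rewards, policies and encoders ignore labels. Exactness is preserved. Under both $\pi$ and $\pi_\Dcal$, the probability of $(y,\lambda)$ is that of $(y,\tau(\lambda))$ divided by $S$, so coverage is preserved too.

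Choose $\tau$ uniformly at random, and condition on the $n$ masked trajectories, including their hidden parts. Some label repeats with probability at most $\zeta=(nH)^2/S$. The law of the label sequence is invariant under permutations of the label set. Given no repeat, it is therefore uniform over sequences of distinct labels, whatever the trajectories are. So for either sign, the data law is within $\zeta$ in total variation of $\PP_\pm$ with an independent sequence of distinct labels attached.

For large $S$, the two data laws are thus at distance less than $1-2\delta$. Thresholding an accurate estimator would identify the sign with both error probabilities at most $\delta$, which requires distance at least $1-2\delta$.
\end{proof}

\subsection{A counterexample for every loss}\label{sec:lower}
The target policy is covered, so the states where the candidates disagree along its path are common in the data. We must therefore make the wrong candidate fail at a common state without the failure being visible. We do this at a single step $g$, the \emph{gate}. There the target's state is mixed with a look-alike whose transitions cancel the error, while the right candidate remains exact at both states. The cancellation creates further states where the candidates disagree. The target never visits these, so they are allowed to become rare before any reward is paid. Only a long run of target actions before the gate, or a long run after it, is then informative.

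\paragraph{The transition at the gate} Let $K\ge2$ be even and $\beta=1/(3K)$. For $x\in\{1,\ldots,K\}$, let $\chi(x)=-1$ if $x\le K/2$ and $\chi(x)=1$ otherwise. Set
\[
p_\pm(x)=\frac{1\pm\beta\chi(x)}K,\qquad v(x)=\frac14+\frac{2x-1}{4K}\in\Big[\frac14,\frac34\Big].
\]
The function $v$ averages $3/8$ on the lower half and $5/8$ on the upper half, so
\begin{equation}\label{eq:value}
\sum_xp_\pm(x)v(x)=\frac12\pm\frac1{24K}.
\end{equation}
Consider pairs $(x^-,x^+)\in\{1,\ldots,K\}^2$ with $x^+-x^-\in\{0,1\}$. Let $\nu_\pm$ be the law of $(x,x)$ for $x\sim p_\pm$, and let $\nu_0$ be its law for uniform $x$. Put $f(x)=\frac{2\beta}K\min\{x,K-x\}$ for $0\le x\le K$. Then $f(x)-f(x-1)=p_-(x)-p_+(x)$, so we may define
\[
\mu(x,x+1)=f(x)\quad(x<K),\qquad \mu(x,x)=p_-(x)-f(x)=p_+(x)-f(x-1).
\]
The $x^-$-marginal of $\mu$ is $p_-$, and its $x^+$-marginal is $p_+$. Since $f\le1/(3K)$ and $p_\pm\ge5/(6K)$, we have $\mu(x,x)\ge p_\pm(x)/2$. Consequently, for each sign $\sigma$,
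\begin{equation}\label{eq:split}
\nu_\sigma\text{ and }2\mu-\nu_\sigma\text{ are distributions with $x^\sigma$-marginal }p_\sigma,\text{ and their average is }\mu.
\end{equation}

\paragraph{The environments} Fix $1\le g\le H-1$. For $\sigma\in\{+,-\}$, the masked MDP $E_\sigma$ has actions $\aL$ and $\aR$. Up to layer $g$, its states are $\dead$ and $(\live,z)$, with a hidden bit $z$. The initial state is $(\live,1)$. In layers $g+1,\ldots,H$, its states are the visible pairs $(x^-,x^+)$.
\begin{itemize}
\item At steps $h<g$, action $\aR$ keeps the state. Action $\aL$ leads to $(\live,1)$, $(\live,0)$ and $\dead$ with probabilities $1/C$, $1/C$ and $1-2/C$.
\item At step $g$, action $\aR$ draws the next state from $\nu_\sigma$ at $(\live,1)$ and from $2\mu-\nu_\sigma$ at $(\live,0)$. In all other cases it is drawn from $\nu_0$.
\item At steps $g<h<H$, action $\aR$ keeps the state and $\aL$ draws it from $\nu_0$.
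\item At step $H$, the terminal bit is $\Ber(v(x^\sigma))$ under $\aR$ and $\Ber(1/2)$ under $\aL$. This bit is the only reward.
\end{itemize}
The target always takes $\aR$, so its value is \eqref{eq:value}. The logging policy takes $\aR$ with probability $p_1$ at step $1$, with probability $\kappa$ at diagonal pairs $(x,x)$, and with probability $1/B$ elsewhere. We will choose $p_1,\kappa\in[1/B,1]$ such that $p:=p_1B^{-(g-1)}\le1/2$.

\paragraph{The candidates} The encoder of $M_\sigma$ drops $z$, maps a pair to $x^\sigma$, and keeps the terminal bit. At the gate, its latent dynamics move from $\live$ under $\aR$ according to $p_\sigma$. By \eqref{eq:split}, this is correct in $E_\sigma$ for both values of $z$. In every other transition of $E_\sigma$, the law of the next code is directly a function of the current code and action, and we let $M_\sigma$ use that law. Thus $M_\sigma$ is exact in $E_\sigma$. Both instances use $\Mcal=\{M_+,M_-\}$.

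\begin{lemma}\label{lem:kl}
For $C\ge4$, both instances have action coverage $B$ and state coverage $C$. The laws $Q_\pm$ of one visible trajectory satisfy
\[
\KL(Q_+\|Q_-)\le\frac1{K^2}\Big(p+\frac43\cdot\frac{\mathbf 1\{g\ge2\}}{CB^{H-g+1}}\Big).
\]
\end{lemma}
\begin{proof}
Action coverage is immediate. Up to layer $g$ the target stays at $(\live,1)$. The data are there with probability $1$ if no $\aL$ has been taken, and with probability $1/C$ otherwise. After the gate, the target visits only diagonal pairs, each with probability at most $2/K$. The logging policy takes $\aL$ at the gate with probability at least $1/2$, and its state then has law $\nu_0$ through layer $H$. So each diagonal pair has data probability at least $1/(2K)$. Each terminal bit has data probability at least $1/4$. This proves state coverage.

For the divergence, apply the chain rule to the visible trajectory. The action probabilities agree in $E_+$ and $E_-$. Given the visible history, so do the next-state laws at all steps other than $g$ and $H$.

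At step $g$, only $\aR$ at $\live$ needs attention. If an earlier action was $\aL$, then $z$ was drawn at the last such action and has affected nothing visible. It is conditionally a fair bit, so the next state has law $\mu$ under both signs. The remaining case is $a_1=\cdots=a_g=\aR$. It has probability $p$, and its conditional divergence is
\[
\KL(p_+\|p_-)\le\sum_x\frac{(p_+(x)-p_-(x))^2}{p_-(x)}\le\frac{4\beta^2}{1-\beta}\le\frac1{K^2}.
\]

At step $H$, the laws differ only under $\aR$ at an off-diagonal pair. This requires being at $(\live,0)$ in layer $g$, which is impossible if $g=1$ and otherwise has probability at most $1/C$. It also requires $\aR$ at each of the steps $g,\ldots,H$, taken with probability $1/B$ each time. The conditional divergence is at most
\[
\frac{(v(x+1)-v(x))^2}{v(x)(1-v(x))}\le\frac{1/(4K^2)}{3/16}=\frac4{3K^2}.
\]
Adding the two contributions proves the bound.
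\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $g$ be the integer with $B^{g-1}<\Gamma\le B^g$. We have $\Gamma\ge2$, and taking $m=H-1$ shows that $\Gamma\le\Lambda\le B^{H-1}$. Hence $1\le g\le H-1$. Set $p_1=B^{g-1}/\Gamma$ and $\kappa=1$, so that $p=1/\Gamma$. The weight $\rho_{1:H}$ vanishes unless every action is $\aR$. In that case all pairs visited are diagonal, and $\rho_{1:H}=\Gamma\le W$. Thus \eqref{eq:cov} holds.

If $g\ge2$, take $m=g-1$ in the definition of $\Lambda$. Since $B^{g-1}<\Lambda$, we must have $CB^{H-g+1}\ge\Lambda\ge\Gamma$. For every $g$, Lemma~\ref{lem:kl} therefore gives $\KL(Q_+\|Q_-)\le3/(K^2\Gamma)$.

Let $K$ be the largest even integer with $24K\eps<1$. Then $K\ge2$ and $2K\ge K+2\ge1/(24\eps)$. By \eqref{eq:value}, the two values differ by more than $2\eps$. If $n<\frac13K^2\Gamma\ln\frac1{4\delta}$, the Bretagnolle--Huber inequality gives $\TV(Q_+^{\otimes n},Q_-^{\otimes n})<1-2\delta$, and Lemma~\ref{lem:mask} applies. The claim follows because $K\ge1/(48\eps)$ and $\ln\frac1{4\delta}\ge\frac13\ln\frac1\delta$.
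\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:simple}]
Take $B=K=2$, $C=4$, $p_1=\kappa=1/2$ and $g=\lceil H/2\rceil+1\le H-1$. At every step, $\aL$ makes the next code uniform on two values under either encoder. This gives the second claim. By Lemma~\ref{lem:kl},
\[
\KL(Q_+\|Q_-)\le\tfrac14\Big(2^{-\lceil H/2\rceil-1}+\tfrac13\,2^{-\lfloor H/2\rfloor}\Big)\le\tfrac14\,2^{-H/2}.
\]
For $n=\lfloor2^{H/2}\rfloor$, Pinsker's inequality bounds the total variation by $\sqrt{1/8}<1/2$. The values differ by $1/24>2/50$, so Lemma~\ref{lem:mask} applies.
\end{proof}

\section{Large Classes and Nearly Deterministic Models}
\subsection{The number of candidates}
Estimation over $N$ candidates usually costs a factor $\log N$. In Proposition~\ref{prop:upper} only the suffix pays this factor, so moving the split point reduces it to $\sqrt{\log N}$. The next result shows that the exponent $1/2$ cannot be lowered in a bound that holds for every constant $C$.

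\begin{theorem}\label{thm:class}
Let $B=2$, $W=2^H$, $\eps=1/5$ and $\delta=1/4$.
\begin{enumerate}
\item For all $C\ge1$ and $N\ge2$, we have $n^\star=O\big(\sqrt{C\,2^H\log N}\big)$.
\item Let $k,t\ge1$ be integers with $kt\le H-2$. For $C=4(4k+3)^{k+1}$ and $\log_2N=k2^{(k+1)t}+1$,
\[
n^\star\ge\frac{2^{H/2}\,(\log_2N)^{k/(2k+2)}}{12\,k^{3/2}}.
\]
This holds with uniform logging and at most two latent states per layer.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim, put $C'=C\ln(8N)$. If $C'\le2^{H-2}$, use Proposition~\ref{prop:upper} and \eqref{eq:sqrt} with $C'$ in place of $C$. Otherwise use $m=H$ and note that $2^H\le2\sqrt{C'2^H}$.

For the second claim, each observation will store the latent bit added to a key, and each candidate will be a table of keys. Informative prefixes and suffixes can then be joined only if they use the same key.

\emph{Construction.} Put $d=2^{(k+1)t}$. Place gates at the steps $h_i=\lfloor(H-kt)/2\rfloor+it$ for $0\le i\le k$, so that $1\le h_0<h_k\le H-1$. With $h_{-1}=0$ and $h_{k+1}=H$, \emph{stage} $i$ consists of layers $h_{i-1}+1,\ldots,h_i$. Take disjoint index sets $U_0=\{u_0\}$, $U_1,\ldots,U_k$ of size $d$ each, and $U_{k+1}=\{\bot\}$. A \emph{table} $\theta$ assigns a bit to every index, with $\theta(\bot)=0$. There are $N$ tables.

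Put $\xi=1/(4k+4)$ and $q=1/(4k+3)$, so that $q(1-\xi)=\xi$. A state of $E_\theta$ consists of a visible index $u$, a visible bit $b$, and a hidden vector $z=(z_0,\ldots,z_k)$ of bits. Its \emph{code} is $b\oplus\theta(u)$. The initial state has $u=u_0$, $b=0$ and $z=\mathbf 1$. At a step $h<H$:
\begin{itemize}
\item Action $\aL$ redraws everything independently: $u$ uniformly from the index set of the stage of layer $h+1$, $b$ uniformly, and each $z_i$ from $\Ber(q)$.
\item Away from the gates, $\aR$ keeps the state.
\item At gate $h_i$, action $\aR$ forms a new code $x'$ by flipping the code with probability $\xi$. If a flip occurred or $z_i=1$, it draws $u'$ uniformly from $U_{i+1}$ and moves to $(u',x'\oplus\theta(u'),z)$. Otherwise it keeps the state.
\end{itemize}
At step $H$, either action outputs the code as the terminal bit, which is the only reward. The target always takes $\aR$.

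\emph{Exactness, values and coverage.} Under $\aL$ at a step $h<H$, the next code is uniform. Under $\aR$ the code is kept, apart from a flip with probability $\xi$ at each gate. So the code defines an exact model $M_\theta$ of $E_\theta$, and we take $\Mcal=\{M_\theta\}_\theta$. Let $\Ecal_+$ and $\Ecal_-$ consist of the instances with $\theta(u_0)=1$ and $\theta(u_0)=0$. Their values differ by $(1-2\xi)^{k+1}\ge1/2>2\eps$.

In stage $i$, the target has $z=\mathbf1$ and an index uniform on $U_i$. After layer $1$, each such state has data probability at least $q^{k+1}/(4|U_i|)$, because the previous action is $\aL$ with probability $1/2$. Each terminal bit has data probability at least $1/4$. Hence state coverage holds with constant $4q^{-(k+1)}=C$.

\emph{Dependence on the table.} Suppose a trajectory takes $\aR$ at gate $h_i$ after an earlier $\aL$. Given its visible history, $z_i$ is still $\Ber(q)$. The index is redrawn with a flip with probability $\xi$, and without a flip with probability $q(1-\xi)=\xi$. So the visible state is kept with probability $1-2\xi$, and is otherwise uniform on $U_{i+1}\times\{0,1\}$. This law does not involve $\theta$.

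Given a visible dataset, call an index \emph{early} if it occurs in some trajectory before that trajectory's first $\aL$. Call it \emph{late} if it is $\bot$ or occurs in layer $H$ of some trajectory. By the preceding paragraph, the likelihood involves $\theta$ in only two ways. Gates crossed before the first $\aL$ involve $\theta(u)\oplus\theta(u')$ for early $u$ and $u'$. Terminal bits involve $\theta(u)$ for late $u$.

Let $G$ be the event that no index is both early and late. For a dataset in $G$, flipping $\theta$ at all early indices preserves the likelihood. Since $u_0$ is early and $\bot$ is not, this flip is a bijection between the tables of $\Ecal_+$ and those of $\Ecal_-$. Thus $\PP_+$ and $\PP_-$ agree on every dataset in $G$, and $\TV(\PP_+,\PP_-)\le\PP_+(G^c)$.

\emph{Collisions.} For $i\ge1$, a trajectory makes an index of $U_i$ early only if its first $h_{i-1}$ actions are $\aR$, and it then contributes one such index. For $i\le k$, it makes an index of $U_i$ late only if its actions at steps $h_i,\ldots,H-1$ are $\aR$. Given all actions and the times at which indices are drawn, the draws are independent and uniform.

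For $1\le i\le k$, an early and a late index of $U_i$ come from different draws, even within one trajectory. Indeed, $\aL$ always redraws the index, and a trajectory with no $\aL$ before step $H$ ends with index $\bot$. The two ranges of steps above are also disjoint. Each of the $n^2$ ordered pairs of trajectories therefore collides in $U_i$ with probability at most $2^{-h_{i-1}}2^{-(H-h_i)}/d=2^{-H-kt}$. Adding the cases $u_0$ and $\bot$, and writing $A=2^{(H+kt)/2}$, we get
\[
\PP_+(G^c)\le n2^{-(H-h_0)}+n2^{-h_k}+kn^22^{-H-kt}\le(1+\sqrt2)\frac nA+k\Big(\frac nA\Big)^2.
\]
This is below $1/2$ for $n\le A/(8k)$, so $n^\star\ge A/(8k)$ by Lemma~\ref{lem:mask}. Finally, $A=2^{H/2}d^{k/(2k+2)}$ and $d\ge(\log_2N)/(2k)$, which gives the stated bound.
\end{proof}

\subsection{The amount of noise}
\citet{jiang2024note} anticipated that a one-step latent prediction loss should work when the latent dynamics are deterministic. We now determine how far this extends. Define the \emph{noise} of a candidate as
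\[
\sum_{h=1}^H\ \max_{x\text{ in layer }h,\ a}\Big(1-\max_{x'}P(x'|x,a)\Big).
\]
It is zero exactly for deterministic latent dynamics.

\begin{theorem}\label{thm:noise}
Let $0<\eps\le1/4$.
\begin{enumerate}
\item If every candidate has noise at most $\eps/(8C)$, then minimizing a one-step loss is $(\eps,\delta)$-accurate with $n\ge16BCH\ln(2N/\delta)/\eps$ trajectories.
\item For $C\ge8$ and $H\ge4$, there is a family with two actions, uniform logging, state coverage $C$, and two candidates of noise at most $8\eps/C$, on which no estimator using at most $2^{H/2}/4$ trajectories is $(\eps,1/4)$-accurate. Each candidate is random at only one latent state-action pair.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{First claim.} Put $\eta=\eps/(8C)$ and $\iota=\ln(2N/\delta)$. Let $F_M(x,a)$ be a most likely latent successor in $M$. Choose $\hat M$ to minimize the empirical mean of
\[
Y_M=\sum_{h=1}^H\rho_h\,\mathbf 1\{\phi(s_{h+1})\ne F_M(\phi(s_h),a_h)\}\in[0,BH].
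\]
An exact model has $\EE Y_M\le\eta$. The variance of $Y_M$ is at most $BH\,\EE Y_M$. By Bernstein's inequality, with probability at least $1-\delta$, every empirical mean is therefore within $\EE Y_M/2+2BH\iota/n$ of $\EE Y_M$. On this event, $\EE Y_{\hat M}\le3\eta+8BH\iota/n$.

Let $\bar J$ be the value of $\pi$ in the deterministic latent MDP with transitions $F_{\hat M}$. Run $\pi$ there and in $M^\star$, using the same actions as long as the latent states agree. By state coverage and a union bound, they ever disagree with probability at most $C\,\EE Y_{\hat M}$. Otherwise their returns are equal. Hence $|\bar J-J^\star|\le C\,\EE Y_{\hat M}$. The same coupling with $\hat M$ in place of $M^\star$ gives $|\bar J-J_{\hat M}|\le\eta$. Altogether,
\[
|J_{\hat M}-J^\star|\le4C\eta+8BCH\iota/n\le\eps.
\]

\emph{Second claim.} Put $q=8\eps/C\le1/4$ and $\xi=q/(1+q)\le1/5$, so that $q(1-\xi)=\xi$. Let $g=\lceil H/2\rceil+1$ and $b_h=h\bmod2$. The masked MDP $E_\sigma$ has states $\dead$ and $(\live,z)$ in layers $2,\ldots,g$. In layers $g+1,\ldots,H$ it has the pairs $(x^-,x^+)\in\{(0,0),(0,1),(1,1)\}$.
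\begin{itemize}
\item At step $1$, action $\aR$ leads to $(\live,1)$ and $\aL$ leads to $\dead$.
\item At steps $1<h<g$, the state is kept, except that $\aL$ at $\live$ redraws $z\sim\Ber(q)$.
\item At steps $g\le h<H$, action $\aL$ leads to $(b_h,b_h)$. At steps $g<h<H$, action $\aR$ keeps the state.
\item At step $g$, action $\aR$ takes $\dead$ to $(1-b_g,1-b_g)$. At $(\live,z)$, it starts from the pair $(0,1)$ and flips $x^\sigma$ with probability $\xi$. If $z=1$, it then copies $x^\sigma$ into the other coordinate.
\item At step $H$, either action outputs $x^\sigma$ as the terminal bit, which is the only reward.
\end{itemize}
The encoder that drops $z$ and keeps $x^\sigma$ gives an exact model $M_\sigma$, with one random transition and noise $\xi\le8\eps/C$. The target takes $\aR$ with probability $4\eps$ at step $1$, and always takes $\aR$ afterwards. The two values differ by $4\eps(1-2\xi)>2\eps$.

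In layers $2,\ldots,g$, the target is at $(\live,1)$ with probability $4\eps$ and is otherwise at $\dead$. These states have data probabilities at least $q/2=4\eps/C$ and $1/2$. Afterwards the target visits only diagonal pairs. Each has data probability at least $1/4$ in layer $g+1$, through $\aL$ at the gate or $\aR$ at $\dead$. The alternating resets maintain this bound, as in Proposition~\ref{prop:muzero}, and it passes to the terminal bits. So state coverage holds.

If $z\sim\Ber(q)$, action $\aR$ at $\live$ in layer $g$ produces each diagonal pair with probability $\xi$ and the pair $(0,1)$ otherwise, under both signs. The visible trajectories can thus be coupled to agree unless the first $g$ actions are $\aR$ or layer $H$ is reached at $(0,1)$. The latter requires $\aR$ at step $1$ and at steps $g,\ldots,H-1$. For $n$ trajectories, the total variation is at most
\[
n\big(2^{-g}+2^{-(H-g+1)}\big)\le\big(\tfrac12+\sqrt2\big)\,n2^{-H/2}.
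\]
This is below $1/2$ when $n\le2^{H/2}/4$, and Lemma~\ref{lem:mask} completes the proof.
\end{proof}

\section{Discussion}
Maximum likelihood over a small class of observation-level models has polynomial sample complexity under state-action coverage. Theorem~\ref{thm:main} shows that no loss carries this guarantee over to latent models. The reason can be seen in \eqref{eq:split}. A bisimulation fixes the law of its own next code but says nothing about the rest of the observation, and a competing encoder can read that remainder. Visiting every latent state of both models does not remove this freedom.

Any polynomial guarantee must therefore use something more. Theorem~\ref{thm:noise} gives one sufficient condition, which the learner can check from the candidates once $C$ is known. Another natural direction is to restrict how actions affect the discarded part of the observation, since all our constructions for arbitrary losses use such an effect. One quantitative question also remains open. Theorem~\ref{thm:class} approaches the exponent $1/2$ only as $C$ grows, and we have not determined the exact exponent of $\log N$ for each fixed $C$.

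\end{document}
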